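\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cP}{\mathcal{P}}

\title{A short proof of subadditivity for log-Sobolev constants of convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Courtade and Wang deduced from Shearer's inequality that the log-Sobolev constant
is fractionally subadditive under convolution of probability measures on $\R^d$.
We give a short, self-contained proof of their full theorem, using only the
variational formula for entropy and Fubini's theorem.
\end{abstract}

\section{Introduction}

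\subsection{Background}

Write $\cP(\R^d)$ for the Borel probability measures on $\R^d$, and
$[n]=\{1,\dots,n\}$. A non-negative $\mu$-integrable function $g$ has entropy
\[
  \Ent_\mu(g)=\int g\log g\,d\mu-\Big(\int g\,d\mu\Big)\log\Big(\int g\,d\mu\Big)
  \in[0,\infty].
\]

\begin{definition}
The \emph{log-Sobolev constant} $C_{LS}(\mu)$ of $\mu\in\cP(\R^d)$ is the least
$C\geq0$ such that
\[
  \Ent_\mu(f^2)\leq 2C\int|\nabla f|^2\,d\mu
\]
for every smooth $f:\R^d\to\R$ with $f,|\nabla f|\in L^2(\mu)$. It is $\infty$
when there is no such $C$.
\end{definition}

Conventions for the test functions vary. The proof below uses only that smooth
functions form a translation-invariant class, so ``smooth'' may equally be read
as $C^1$, $C_c^\infty$ or locally Lipschitz.

The inequality goes back to Gross \cite{Gross}. A bound on $C_{LS}(\mu)$ yields
Gaussian concentration for all powers of $\mu$ \cite[Chapter 5]{Ledoux}. Since
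the constant can rarely be computed, it is useful to know how it behaves under
basic operations such as convolution.

\subsection{Main results}

We reprove the following theorem of Courtade and Wang \cite[Theorem 1.2]{CW}.
The empty convolution is $\delta_0$, and $0\cdot\infty=0$.

\begin{theorem}[Courtade--Wang]\label{thm:conv}
Given $\mu_1,\dots,\mu_n\in\cP(\R^d)$ and $S\subset[n]$, write $\mu_S$ for the
convolution of the $\mu_i$ with $i\in S$. If the weights $r_S\geq0$ satisfy
$\sum_{S\ni i}r_S\geq1$ for each $i\in[n]$, then
\begin{equation}\label{eq:conv}
  C_{LS}(\mu_{[n]})\leq\sum_{S\subset[n]}r_S\,C_{LS}(\mu_S).
\end{equation}
\end{theorem}

The individual measures $\mu_i$ need not have densities or finite log-Sobolev
constants. As in \cite[Theorem 1.4]{CW}, one choice of weights gives
monotonicity in the central limit theorem.

\begin{theorem}[Courtade--Wang]\label{thm:monotone}
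If $X_1,X_2,\dots$ are i.i.d.\ random vectors in $\R^d$ and $\nu_n$ is the law of
$(X_1+\dots+X_n)/\sqrt n$, then $C_{LS}(\nu_n)\leq C_{LS}(\nu_{n-1})$ for all
$n\geq2$.
\end{theorem}

\subsection{Discussion and related work}

The proof in \cite{CW} is modelled on Courtade's argument for Poincar\'e
constants \cite{Courtade}. It combines an entropy decomposition with Shearer's
inequality for relative entropy, applied to the complements of the sets $S$ with
rescaled weights. For the proof of Shearer's inequality it refers to
\cite[Theorem 3.1]{Courtade}, which uses disintegration, the chain rule and
convexity of relative entropy.

One can avoid the change of weights by quoting Shearer's inequality in its block
form \cite[Proposition 2.6]{CMT}, \cite[Lemma 4.2]{CP}. This says that, under a
product measure and with weights as in Theorem~\ref{thm:conv},
\begin{equation}\label{eq:block}
  \Ent(g)\leq\sum_{S\subset[n]}r_S\,\EE[\Ent_S(g)],
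\end{equation}
where $\Ent_S$ is the entropy in the coordinates indexed by $S$. The work then
lies in \eqref{eq:block}. The standard proof of Shearer's inequality, due to
Llewellyn and Radhakrishnan (see \cite{Galvin,MT}), expands the total entropy by
the chain rule, makes another such expansion for each $S$, and compares the
expansions term by term. Caputo and Salez \cite[Remark 3]{CS} obtain
\eqref{eq:block} instead from a general curvature criterion.

Our proof replaces the expansion for each $S$ and the termwise comparison by one
identity. Factor a positive probability density on a product space as
$\prod_{i=1}^n p(y_i\mid y_1,\dots,y_{i-1})$. Then \emph{the product of the
factors with $i\in S$ is a probability density in $(y_i)_{i\in S}$, whatever the
values of the other coordinates}. For example, $p(y_1)\,p(y_3\mid y_1,y_2)$
integrates to one in $(y_1,y_3)$ for each fixed $y_2$. Integrating to one is
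exactly what is needed to test the log-Sobolev inequality for $\mu_S$ in its dual
form. No chain rule for entropy, convexity of relative entropy, disintegration
or change of weights is required.

The closest earlier argument we know is the classical proof of tensorisation of
entropy by duality \cite[Proposition 5.6]{Ledoux}. The functions $h_i$ below come
from that proof, which treats singletons $S$. The identity above is also familiar
in other settings, as causal conditioning \cite{Kramer} and truncated
factorisation \cite{Pearl}, and the final summation over $S$ is the usual one for
fractional covers \cite[Lemma I]{MT}. Caputo and Parisi use the variational
formula for blocks in \cite[Lemma 3.2]{CP}, where it justifies the termwise
comparison of two chain rule expansions. The point of this note is that the
functions from the singleton proof already serve for all sets $S$ at once.

\section{Proofs}

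We use the classical variational formula for entropy, and include its proof for
completeness.

\begin{proposition}\label{prop:dual}
On any probability space, every integrable $g\geq0$ satisfies
\[
  \Ent(g)=\sup\big\{\EE[gh]: h\text{ bounded and measurable},\ \EE[e^h]=1\big\}.
\]
\end{proposition}

\begin{proof}
The case $\EE[g]=0$ is trivial, so by homogeneity let $\EE[g]=1$. Integrating the
elementary inequality $gh\leq g\log g-g+e^h$ gives $\EE[gh]\leq\Ent(g)$. For the
converse, take $h=\log(g_k/\EE[g_k])$ with $g_k=\min\{k,\max\{g,1/k\}\}$. As
$k\to\infty$, we have $\EE[g_k]\to1$ and $\EE[g\log g_k]\to\EE[g\log g]$, by
monotone convergence on $\{g\geq1\}$ and bounded convergence on $\{g<1\}$.
\end{proof}

From now on the probability space is $(\R^d)^n$ with the measure
$\mu_1\times\dots\times\mu_n$ and coordinates $Y_1,\dots,Y_n$. Let $\EE_S$ denote
integration in $(Y_i)_{i\in S}$ with the other coordinates held fixed, and put
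$U=Y_1+\dots+Y_n$.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We may assume that the right side of \eqref{eq:conv} is finite, and we ignore the
sets with $r_S=0$. Let $f$ be a test function for $\mu_{[n]}$, let $g=f^2(U)$,
and let $h$ be bounded and measurable with $\EE[e^h]=1$. Define
\[
  M_i=\EE_{\{i+1,\dots,n\}}[e^h]\quad(0\leq i\leq n),\qquad
  h_i=\log\frac{M_i}{M_{i-1}}\quad(1\leq i\leq n).
\]
Since $M_0=1$, $M_n=e^h$ and $\EE_{\{i\}}[M_i]=M_{i-1}$, we have $h=\sum_ih_i$
and
\begin{equation}\label{eq:factor}
  h_i\text{ is a bounded function of }Y_1,\dots,Y_i\text{ with }
  \EE_{\{i\}}[e^{h_i}]=1.
\end{equation}
Replace $h_i$ by $0$ whenever $\EE[gh_i]<0$. This preserves \eqref{eq:factor},
and now $\EE[gh]\leq\sum_i\EE[gh_i]$ with every term of the sum non-negative.

For $S\subset[n]$, put $h_S=\sum_{i\in S}h_i$. Then
\[
  \EE_S[e^{h_S}]=\EE_S\Big[\prod_{i\in S}e^{h_i}\Big]=1.
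\]
To see this, integrate the coordinates in $S$ in decreasing order. By
\eqref{eq:factor}, when $Y_i$ is reached, the only remaining factor that can
depend on it is $e^{h_i}$, which integrates to $1$.

We may therefore apply Proposition~\ref{prop:dual} to $h_S$ under $\EE_S$. There
$z=\sum_{i\notin S}Y_i$ is fixed and $U-z$ has law $\mu_S$. By Fubini's theorem
$f(z+\cdot)$ is almost surely a test function for $\mu_S$, and then
\begin{equation}\label{eq:local}
  \EE_S[gh_S]\leq\Ent_{\mu_S}\big(f^2(z+\cdot)\big)
  \leq2\,C_{LS}(\mu_S)\,\EE_S\big[|\nabla f(U)|^2\big].
\end{equation}
Using $\sum_{S\ni i}r_S\geq1$ and then the expectation of \eqref{eq:local}, we
obtain
\[
  \EE[gh]\leq\sum_{i=1}^n\EE[gh_i]\leq\sum_{S\subset[n]}r_S\,\EE[gh_S]
  \leq2\sum_{S\subset[n]}r_S\,C_{LS}(\mu_S)\int|\nabla f|^2\,d\mu_{[n]}.
\]
By Proposition~\ref{prop:dual}, the supremum of the left side over $h$ is
$\Ent_{\mu_{[n]}}(f^2)$.
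\end{proof}

\begin{remark}
The form of $g$ is used only in \eqref{eq:local}. For a general integrable
$g\geq0$, that step reads $\EE_S[gh_S]\leq\Ent_S(g)$, and the same lines prove
\eqref{eq:block}. Thus the block form of Shearer's inequality is a by-product of
the argument.
\end{remark}

The deduction of monotonicity is the one in \cite{CW}.

\begin{proof}[Proof of Theorem \ref{thm:monotone}]
Let every $\mu_i$ be the law of $X_1$. Give weight $1/(n-1)$ to each of the $n$
subsets of $[n]$ of size $n-1$, and weight $0$ to all other subsets.
Theorem~\ref{thm:conv} yields
\[
  \frac{C_{LS}(\mu_{[n]})}{n}\leq\frac{C_{LS}(\mu_{[n-1]})}{n-1}.
\]
Finally, $C_{LS}(\nu_k)=C_{LS}(\mu_{[k]})/k$, as one sees by dilating the test
functions.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CMT}
P.~Caputo, G.~Menz and P.~Tetali.
Approximate tensorization of entropy at high temperature.
\emph{Ann. Fac. Sci. Toulouse Math.}, 24(4):691--716, 2015. arXiv:1405.0608.

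\bibitem{CP}
P.~Caputo and D.~Parisi.
Block factorization of the relative entropy via spatial mixing.
arXiv:2004.10574, 2020.

\bibitem{CS}
P.~Caputo and J.~Salez.
Entropy factorization via curvature.
arXiv:2407.13457, 2024.

\bibitem{Courtade}
T.~A. Courtade.
Bounds on the Poincar\'e constant for convolution measures.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56(1):566--579, 2020.

\bibitem{CW}
T.~A. Courtade and E.~Wang.
Subadditivity of the log-Sobolev constant on convolutions.
arXiv:2508.19648, 2025.

\bibitem{Galvin}
D.~Galvin.
Three tutorial lectures on entropy and counting.
arXiv:1406.7872, 2014.

\bibitem{Gross}
L.~Gross.
Logarithmic Sobolev inequalities.
\emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{Kramer}
G.~Kramer.
\emph{Directed Information for Channels with Feedback}.
PhD thesis, ETH Z\"urich, 1998.

\bibitem{Ledoux}
M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}.
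Mathematical Surveys and Monographs 89. American Mathematical Society, 2001.

\bibitem{MT}
M.~Madiman and P.~Tetali.
Information inequalities for joint distributions, with interpretations and
applications.
\emph{IEEE Trans. Inform. Theory}, 56(6):2699--2713, 2010. arXiv:0901.0044.

\bibitem{Pearl}
J.~Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
Cambridge University Press, second edition, 2009.

\end{thebibliography}

\end{document}
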